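# Graph Connectivity with False Negatives: Tight Bounds for Treewidth, Pathwidth and Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known network with $n$ nodes and $m$ links has an unknown set of working links, and a test overlooks a working link with constant probability. Fotakis, Gergatsouli, Pipis, Stouras and Tzamos showed that a working spanning tree can be found with $O(m\log n)$ tests in general, and with $O(tm)$ tests if the network has treewidth $t$. Their work gives no superlinear lower bound for this kind of noise.

We show that over multigraphs of treewidth $t$, pathwidth $k$ and genus $g$, the optimal number of tests is
$$\Theta\big(m\cdot\min\{t,\ \sqrt k,\ \log(g+2),\ \log n\}\big),$$
both for finding a spanning tree and for verifying connectivity. So the linear dependence on treewidth is necessary, while a new algorithm reduces the dependence on pathwidth from $k$ to $\sqrt k$. With 2-sided errors, the tight bound for finding a tree has an additional $n\log n$ term. The proofs also determine, for each of these parameters, the largest possible order of the average logarithmic stretch of a uniform spanning tree.

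## 1 Introduction

After an outage, an operator wants to reconnect a network through the links that still work. A probe that crosses a link proves that the link works. A probe that is lost proves nothing, so the same link may have to be probed many times. In a planar network, a constant number of probes per link suffices on average. In an arbitrary network, $O(\log n)$ probes per link suffice. Which features of the network decide how much repetition is needed?

**This paper determines the query complexity of connectivity under false negatives in terms of treewidth, pathwidth, genus and size.** We use the model of Fotakis et al. [FGP+22]. They showed that in a minor-closed family whose simple graphs have at most $\rho$ edges per vertex, $O(\rho)$ queries per edge suffice. Repetition reduces errors exponentially fast, so one might expect the right overhead to be $\log\rho$. We show that this is correct for surfaces, but exponentially too small for treewidth and pathwidth.

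### 1.1 Our Contribution

Our main result (Theorem 4.1) gives the following bounds on the number of queries per edge. Their minimum is tight for every combination of the parameters.

| Parameter | Upper bound from [FGP+22] | Tight bound |
|---|---|---|
| treewidth $t$ | $O(t)$ | $\Theta(t)$ |
| pathwidth $k$ | $O(k)$ | $\Theta(\sqrt k)$ |
| genus $g\ge2$ | $O(\sqrt g)$ | $\Theta(\log g)$ |
| $n$ vertices | $O(\log n)$ | $\Theta(\log n)$ |

There are two main ingredients. The first is an algorithm for pathwidth $k$ that makes $O(m\sqrt k)$ queries (Lemma 4.4). It orders its queries by a potential function defined on pairs of components.

The second is one family of graphs that is extremal in all four rows (Lemma 4.6). Its $D$-th member has treewidth $O(D)$, pathwidth $O(D^2)$ and $2^{O(D)}$ vertices, and it requires $\Omega(D)$ queries per edge. In particular, the $O(\rho m)$ bound of [FGP+22] is optimal as a function of $\rho$, and naive repetition is already optimal at treewidth $O(\log n)$. The upper bound for genus is a short variation on [FGP+22].

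Our lower bounds rest on an inequality, valid in every graph, between query complexity and the stretch of random spanning trees (Lemma 3.2). As a warm-up, we use it to show that *every* simple graph of large average degree $d$ requires $\Omega(m\log d)$ queries (Theorem 3.1). Combined with our algorithms, it also gives tight bounds on the stretch of uniform spanning trees (Corollary 4.10). Finally, we obtain the tight bound for finding a spanning tree under 2-sided errors (Theorem 5.1).

The main theorem is tight over classes of graphs. We do not determine the complexity of each individual graph. For Hadwiger number $h$, our $\Omega(hm)$ lower bound is a factor $\sqrt{\log h}$ below the upper bound of [FGP+22].

### 1.2 Related Work

Feige, Raghavan, Peleg and Upfal [FRPU94] formalized noisy decision trees. The closest work to ours is [FGP+22], from which we take the model and the scheme of finding an edge in a cut and contracting it. The arXiv version of that paper also states an $O(km)$ bound for graphs of degeneracy $k$. Bounded degeneracy is not preserved by contraction, and Corollary 4.9 shows that this particular statement fails.

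Gu, Li and Xu [GLX25] proved that deciding connectivity of a subgraph of $K_n$ takes $\Omega(n^2\log n)$ queries under 2-sided errors. The idea of using a uniform spanning tree as the hard input is theirs. In [GLX26] they gave a general lower bound for Boolean functions in terms of degrees in the sensitivity graph. Lemma 3.2 is in a similar spirit, but it applies to false negatives and accounts for each edge separately. Theorem 3.1 extends their connectivity bound from $K_n$ to every dense graph. We know of no earlier lower bound that grows polynomially with a width parameter.

Our hard graphs are inspired by Pete and Timár [PT20], who showed that the free uniform spanning forest of the product of a regular tree and a finite graph can be disconnected. Alexy et al. [ABIT20] studied weighted versions. Those results concern paths from the center of a large ball. We need a quantitative statement about typical edges, which lie at the leaves, and we use a different network and analysis. Bounding the length of a loop-erased walk through its cut times is a classical method [Law91].

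## 2 Preliminaries

The algorithm knows a connected loopless multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, called the *moldgraph*. An adversary fixes a spanning subgraph $H$, whose edges are called *realized*. A query names an edge and asks whether it is realized. Errors in different queries are independent.

**1-sided error, False Negative (FN):** a non-realized edge always gets the answer "No". A realized edge gets "No" with probability $p$, where $p\in(0,1)$ is any constant.

**2-sided error:** every answer is wrong with constant probability $p\in(0,1/2)$.

We consider two tasks. To *find* is to output a spanning tree of $H$, under the promise that $H$ is connected. To *verify* is to decide whether an arbitrary $H$ is connected. Let $Q_{\rm find}(G)$ and $Q_{\rm ver}(G)$ be the optimal worst-case expected numbers of FN queries for these tasks, with success probability at least $2/3$. Our FN algorithms for finding never err.

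Logarithms are to base 2. The positive constants $c,C$ and the constants in asymptotic notation depend only on $p$.

**Lemma 2.1.** $Q_{\rm ver}(G)=O(Q_{\rm find}(G)+n)$.

The proof is in Appendix A.

### 2.1 Graphs notation

**Definition 1 (Treewidth and pathwidth).** A tree decomposition assigns a set of vertices, called a bag, to each node of a tree. Both endpoints of every edge must lie in a common bag, and the bags containing any given vertex must form a subtree. The width is the largest bag size minus one. Treewidth is the least possible width, and pathwidth is the least possible width when the tree is a path.

Genus means orientable genus. Parallel edges do not affect any of these three parameters.

**Definition 2 (Clusters).** During a run, the *clusters* are the components of the spanning subgraph formed by the edges that have answered "Yes". The edges between two clusters $u,v$ form a *super-edge*, whose size we denote by $L(u,v)$. The clusters are *neighbors* if $L(u,v)>0$.

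**Definition 3 (Random spanning tree and stretch).** Given positive edge weights, the *weighted random spanning tree* $T$ is drawn with probability proportional to the product of its weights. For $B\subseteq E$, the *stretch* $\ell_T^B(e)$ is the number of edges of $B$ on the path of $T$ between the endpoints of $e$.

## 3 Verifying Connectivity

We warm up with a lower bound that holds for every simple moldgraph. It shows that querying each edge $O(\log n)$ times is optimal whenever $m\ge n^{1+\Omega(1)}$.

**Theorem 3.1.** *There is a constant $C$ such that for every simple moldgraph with $m\ge Cn$, both $Q_{\rm ver}(G)$ and $Q_{\rm find}(G)$ are $\Omega(m\log(m/n))$.*

The theorem follows from the next lemma, which we use again in Section 4. On a long cycle with one absent edge, many realized edges give $j$ negative answers in a row. The algorithm cannot tell them from the absent edge, so it often queries the absent edge $j$ times as well.

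**Lemma 3.2.** *Give the edges of a moldgraph positive weights, let $T$ be the weighted random spanning tree, and let $B$ be a set of edges of equal weight. Then*
$$Q_{\rm ver}(G)\ \ge\ c\sum_{e\in B}\mathbb E\big[\log(1+\ell^B_T(e))\big]-C|B|.$$

*Proof.* Fix a verification algorithm and an integer $j\ge1$. Sample in advance the algorithm's coins and, for each edge, a sequence of independent bits that say which of its queries are missed. A query gets "Yes" exactly when the edge is realized and the query is not missed. Write $\Pr_H$ for probabilities in the run on $H$.

Let $A_f$ be the event that the first $j$ bits of edge $f$ are misses. These events are independent and have probability $p^j$. On $A_f$, the runs on $H$ and on $H-f$ agree up to the $j$-th query of $f$.

If $F$ is a set of at least $400p^{-j}$ edges, then every event $Z$ satisfies
$$\Big|\Pr[Z]-\operatorname*{avg}_{f\in F}\Pr[Z\mid A_f]\Big|\le\frac1{20}.\tag{1}$$
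Indeed, let $N$ count the $f\in F$ for which $A_f$ occurs. The average equals $\mathbb E[\mathbf 1_Z\,N/\mathbb EN]$. Since $N$ is binomial, $\mathbb E|N/\mathbb EN-1|\le(\mathbb EN)^{-1/2}\le1/20$.

Now let $U$ be a connected spanning subgraph with exactly one cycle. Let $K$ be the set of $B$-edges on that cycle, and suppose that $|K|-1\ge400p^{-j}$. For distinct $e,f\in K$, the graph $U-e$ is a spanning tree and $U-e-f$ is disconnected. Define
$$\pi(e,f)=\Pr\nolimits_{U-e-f}[\,e\text{ gets a $j$-th query while $f$ has had fewer than }j\,].$$
On $U-e-f$, the algorithm accepts with probability at most $1/3$, and it queries $f$ at least $j$ times with probability at most $\pi(e,f)+\pi(f,e)$. Comparing this run with the run on $U-e$ gives
$$\Pr\nolimits_{U-e}[\text{accept}\mid A_f]\le\tfrac13+\pi(e,f)+\pi(f,e),\tag{2}$$
$$\Pr\nolimits_{U-e}[e\text{ gets at least }j\text{ queries}\mid A_f]\ge\pi(e,f).\tag{3}$$

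By (1), the left side of (2) averages to at least $\frac23-\frac1{20}$ over $f\in K\setminus\{e\}$. Hence the average of $\pi$ over all ordered pairs is at least $1/8$. Applying (1) to (3) then gives
$$\operatorname*{avg}_{e\in K}\ \Pr\nolimits_{U-e}[e\text{ gets at least }j\text{ queries}]\ge\tfrac18-\tfrac1{20}>\tfrac1{14}.\tag{4}$$

Let the realized graph be $T$. The trees $U-e$ with $e\in K$ are equally likely, because the edges of $B$ have equal weight. Each pair $(T,e)$ with $e\in B$ and $\ell^B_T(e)\ge400p^{-j}$ arises from exactly one such $U$, namely $T+e$. Summing (4) over $U$ with the corresponding probabilities, we get
$$\sum_{e\in B}\Pr[e\text{ gets at least }j\text{ queries}]\ge\frac1{14}\sum_{e\in B}\Pr[\ell^B_T(e)\ge400p^{-j}].$$

Finally, sum over $j\ge1$. The left side is at most the expected number of queries. On the right, the number of $j\ge1$ with $\ell\ge400p^{-j}$ is at least $\log_{1/p}(1+\ell)-O(1)$. ∎

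*Proof of Theorem 3.1.* Take unit weights and $B=E$, and fix a root vertex. We first count the connected spanning subgraphs $U$ that have exactly one cycle, of length $i$.

Let $z$ be the vertex of the cycle nearest to the root in $U$, and delete a cycle edge $zy$. In the remaining tree, $z$ is the ancestor of $y$ at distance $i-1$. Since $G$ is simple, the tree and $y$ determine $U$. So there are at most $n$ times as many such subgraphs as spanning trees.

Each $U$ equals $T+e$ for exactly $i$ pairs $(T,e)$. Hence the expected number of edges that close a cycle of length $i$ with $T$ is at most $in$. For $x\ge1$, the expected number of edges of stretch at most $x$ is therefore at most
$$n+\sum_{3\le i\le x+1}in\le3nx^2.$$
With $x=\sqrt{m/(6n)}$, at least $m/2$ edges have stretch above $x$ in expectation. Lemmas 3.2 and 2.1 bound both complexities below by $cm\log(m/n)-O(m)$. ∎

## 4 One-sided error oracle: False Negatives

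For integers $m\ge n\ge2$, $t,k\ge1$ and $g\ge0$, let $\mathcal G$ be the class of moldgraphs with at most $n$ vertices, at most $m$ edges, treewidth at most $t$, pathwidth at most $k$ and genus at most $g$. Put
$$\lambda=\min\{t,\ \sqrt k,\ \log(g+2),\ \log n\}.$$

**Theorem 4.1.** *In the FN regime, a realized spanning tree of any $G\in\mathcal G$ can be found with $O(\lambda m)$ expected queries, and connectivity can be verified within the same bound. Conversely, $\mathcal G$ contains a moldgraph on which both tasks require $\Omega(\lambda m)$ expected queries.*

*Proof of Theorem 4.1.* Lemma 4.4 gives the upper bound $O(m\sqrt k)$. The other three upper bounds follow from Lemma 4.3 with $(\rho,b)=(t,0)$, $(3,6g)$ and $(1,n^2)$. Here we use that contraction does not increase treewidth or genus, together with the standard edge bounds for simple graphs of given treewidth or genus. Lemma 2.1 transfers these bounds to verification.

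For the lower bound, let $D=\lfloor\lambda/4000\rfloor$, and let $D_0$ be the constant of Lemma 4.6. If $D<D_0$, then $\lambda=O(1)$. In that case take two vertices joined by $m$ parallel edges, where both tasks need $\Omega(m)$ queries even without noise.

Otherwise take the graph $W_D$ of Section 4.3. Its treewidth is less than $4000D\le t$, and its pathwidth is at most $2000D^2\le k$. Its number of edges $m_1$ satisfies
$$m_1\le\tfrac32\,3^D(2000D)^2\le2^{4000D}-2\le\min\{n-2,\,g\}.$$
So it has at most $n$ vertices and genus at most $g$. Replacing each edge by $\lfloor m/m_1\rfloor$ parallel copies gives a member of $\mathcal G$ with at least $m/2$ edges, and Lemma 4.6 applies. ∎

### 4.1 Warm-up: sparse graphs

Our algorithms repeatedly choose a cluster, list the edges leaving it, and search the list. The list contains a realized edge because $H$ is connected. Fix an integer $\nu$ with $p^\nu\le1/4$.

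> **Algorithm 1.** SEARCH$(e_1,\dots,e_N)$
>
> 1. For $i=0,1,2,\dots$, query each of the first $\min\{2^i,N\}$ edges $\nu$ times.
> 2. As soon as an edge answers "Yes", stop and return it.

**Lemma 4.2.** *Suppose that an algorithm calls SEARCH on lists that contain a realized edge, and that in every run the positions of the returned edges in their lists sum to at most $R$. Then these calls make $O(R)$ queries in expectation.*

The next lemma combines the two FN algorithms of [FGP+22].

**Lemma 4.3.** *Let $\rho\ge1$ and $b\ge0$. Suppose that every contraction of $G$ with $n'$ vertices has at most $\rho n'+b$ super-edges. Then a realized spanning tree can be found with $O(m(\rho+\log(b+2)))$ expected queries.*

Both proofs are in Appendix B.

### 4.2 An Algorithm for graphs of small pathwidth

**Lemma 4.4.** *On a moldgraph of pathwidth $k\ge1$, Algorithm 2 finds a realized spanning tree with $O(m\sqrt k)$ expected queries.*

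The proof of Lemma 4.3 charges each search to the edges that disappear in the following contraction. A cluster may have about $k$ super-edges of equal size, and then this charge loses a factor $k$. We show that in this situation a contraction makes progress of another kind.

**Placing the graph on a line.** Take an optimal path decomposition, which costs no queries to compute. Assign each edge to a bag containing its endpoints, and number the edges $1,\dots,m$ in the order of their bags.

For a vertex $x$, let $I(x)$ be the smallest integer interval containing the numbers of all edges at $x$. If $i\in I(x)$, then $x$ lies in the bag of edge $i$. So, with $s=\sqrt{k+1}$,
$$\sum_{x\in V}|I(x)|\le s^2m.\tag{5}$$

Edge $i$ has two *ends*, both located at the point $i$. Each end belongs to the cluster that contains its vertex. We keep counting the ends of an edge after it falls inside a cluster. For distinct clusters $u,v$, define:

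- $\mu(u)$, the number of ends belonging to $u$;
- $I(u)=\bigcup_{x\in u}I(x)$, which is an interval because $u$ is connected;
- $a(u,v)$, the number of ends of $u$ located in $I(v)$;
- the plane vector $\mathbf a(u,v)=\big(a(u,v),\,a(v,u)\big)$.

**The potential.** With sums over clusters and over unordered pairs of clusters, let
$$\Phi_1=\sum_{\{u,v\}}L(u,v),\qquad\Phi_2=\sum_u|I(u)|,$$
$$\Phi_3=\sum_u\max\{s\mu(u),|I(u)|\},\qquad\Phi_4=\sum_{\{u,v\}}\|\mathbf a(u,v)\|,$$
where $\|\cdot\|$ is the Euclidean norm. Set
$$\Phi=s\,\Phi_1+\frac{\Phi_2+\Phi_3+\Phi_4}{s}.$$

Initially $\Phi_1=m$. By (5), we have $\Phi_2\le s^2m$ and $\Phi_3\le3s^2m$. An interval $I(v)$ holds $2|I(v)|$ ends, so $\Phi_4\le\sum_v\sum_{u\ne v}a(u,v)\le2s^2m$. Thus initially
$$\Phi\le7sm.\tag{6}$$

Suppose that neighbors $u$ and $v$ merge. Then $\Phi_1$ drops by $L(u,v)$, $\Phi_2$ drops by $|I(u)\cap I(v)|$, and $\Phi_3$ does not increase. For every other cluster $w$,
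$$a(u\cup v,w)=a(u,w)+a(v,w),\qquad a(w,u\cup v)\le a(w,u)+a(w,v).$$
Hence $\Phi_4$ drops by at least
$$\sum_{w\ne u,v}\Big(\|\mathbf a(u,w)\|+\|\mathbf a(v,w)\|-\|\mathbf a(u,w)+\mathbf a(v,w)\|\Big),\tag{7}$$
and every term of this sum is nonnegative. Let $\Delta(u,v)>0$ be the resulting drop in $\Phi$.

The algorithm looks first for the edges whose discovery would make the least progress. A long search is then paid for by a large drop in potential.

> **Algorithm 2.** SolvePathFN$(G)$
>
> While there is more than one cluster:
> 1. Choose a cluster $u$ that minimizes $\mu(u)$.
> 2. List the edges leaving $u$ in nondecreasing order of $\Delta(u,v)$, where $v$ is the cluster at the other end.
> 3. Run SEARCH on the list and contract the returned edge.
>
> Return the contracted edges.

**Lemma 4.5.** *If $u$ minimizes $\mu$, then for every $x>0$, at most $68x$ edges join $u$ to neighbors $v$ with $\Delta(u,v)\le x$.*

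*Proof.* Let $S$ be the set of these neighbors. None of the four parts of $\Phi$ increases in a merge, so every $v\in S$ satisfies
$$L(u,v)\le x/s,\qquad|I(u)\cap I(v)|\le sx.\tag{8}$$
The interval of a neighbor meets $I(u)$. So it lies inside $I(u)$ or contains an endpoint of $I(u)$. We show that neighbors of the first kind account for at most $4x$ edges, and that each endpoint accounts for at most $32x$.

**Intervals inside $I(u)$.** If $S$ has at most $4s$ such members, then (8) gives the bound $4x$. Otherwise $I(u)$ holds more than $4s\mu(u)$ ends, by the choice of $u$, and so $|I(u)|>2s\mu(u)$. Merging $u$ with any one of these members $v$ lowers $\Phi_3$ by at least
$$|I(u)|+s\mu(v)-\max\{s\mu(u)+s\mu(v),\,|I(u)|\}=\min\{|I(u)|-s\mu(u),\ s\mu(v)\}\ge s\mu(u).$$
Then $\mu(u)\le\Delta(u,v)\le x$, so at most $x$ edges leave $u$ altogether.

**Intervals containing an endpoint $z$ of $I(u)$.** Let $S_0\subseteq S$ be the set of these neighbors. Suppose for contradiction that more than $32x$ edges join them to $u$. Then $\mu(u)>32x$, so every cluster has more than $32x$ ends. We thin out $S_0$ in three steps.

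*Step 1.* The overlaps $I(u)\cap I(w)$ with $w\in S_0$ are nested, since they all start at $z$ and extend in the same direction. List $S_0$ by nondecreasing overlap. Let $S_1$ consist of those $w$ at which the running total of $L(u,\cdot)$, including $w$ itself, is at least $16x$. Every edge counted in that total has an end of $u$ located in $I(w)$, so
$$a(u,w)\ge16x\qquad(w\in S_1).\tag{9}$$
More than $16x$ edges join $u$ to $S_1$. By (8), $|S_1|>16s$.

*Step 2.* The largest overlap holds at most $2sx$ ends, by (8). Hence $\sum_{w\in S_1}a(w,u)\le2sx$. So there is a set $S_2\subseteq S_1$ with $|S_2|>14s$ and
$$a(w,u)\le x\qquad(w\in S_2).\tag{10}$$

*Step 3.* Each cluster has at least $16x$ ends at points $\ge z$, or at least $16x$ ends at points $\le z$. Choose $S_3\subseteq S_2$ with $|S_3|>7s$ so that the same side works for all its members. Take distinct $v,w\in S_3$. Both intervals contain $z$, so the one that reaches farther on that side covers at least $16x$ ends of the other cluster. Thus
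$$\max\{a(v,w),a(w,v)\}\ge16x.\tag{11}$$

By averaging, some $v\in S_3$ satisfies $a(w,v)\ge a(v,w)$ for at least $(|S_3|-1)/2\ge3s$ other members $w\in S_3$. Fix this $v$ and one such $w$.

By (9) and (10), the vector $\mathbf a(u,w)$ has length at least $16x$, and its angle with the first axis is at most $\arctan(1/16)<\pi/12$. By (11) and the choice of $w$, the vector $\mathbf a(v,w)$ has length at least $16x$, and its angle with the first axis is at least $\pi/4$. So the angle between the two vectors is at least $\pi/6$.

Split off from each vector a parallel piece of length $16x$. The sum of the two pieces has length at most $32x\cos(\pi/12)$. Applying the triangle inequality to the remainders, the term of $w$ in (7) is at least
$$32x\big(1-\cos(\pi/12)\big)>x.$$
There are at least $3s$ such terms, so $\Delta(u,v)>3x$. This contradicts $v\in S$. ∎

*Proof of Lemma 4.4.* Apply Lemma 4.5 with $x=\Delta(u,v)$. It shows that every edge between $u$ and $v$ has position at most $68\Delta(u,v)$ in the list. Since $\Phi\ge0$, the drops sum to at most $7sm$ in every run, by (6). So the positions of the returned edges sum to at most $476sm$, and Lemma 4.2 completes the proof. ∎

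### 4.3 Lower Bound

By Lemma 3.2, it suffices to build a graph of treewidth $O(D)$ in which a typical edge has stretch $2^{\Omega(D)}$.

**The graph $W_D$.** Let $D\ge2$ and $h=2000D$. Start from the complete ternary tree whose leaves have height $0$ and whose root $r$ has height $D$. We call its elements *nodes*. Replace every node other than $r$ by a *fiber* of $h$ vertices, and keep $r$ as a single vertex. Add the following edges.

- For each node of height $i\le D-2$, join every vertex of its fiber to every vertex of its parent's fiber by an edge of weight $2^i$.
- For each node of height $D-1$, join every vertex of its fiber to $r$ by an edge of weight $h2^{D-1}$.

The weights only define the random tree. Every query still costs 1.

Call the vertices in the fibers of leaves *bottom vertices*, and let $B$ be the set of edges incident to them. Then $|B|=3^Dh^2$, and $W_D$ is a simple graph with at most $\frac32|B|$ edges.

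Bags consisting of a fiber and its parent's fiber show that the treewidth is less than $2h$. For a path decomposition, take the leaves from left to right, and for each leaf form a bag from $r$ and the fibers on its path to $r$. This shows that the pathwidth is at most $hD$.

**Lemma 4.6.** *There is a constant $D_0\ge2$ with the following property. Let $D\ge D_0$, and let $G$ be obtained from $W_D$ by replacing each edge with the same positive number of parallel copies. Then $Q_{\rm ver}(G)$ and $Q_{\rm find}(G)$ are $\Omega(D\,|E(G)|)$.*

Each copy inherits the weight of its original and its membership in $B$. A *walk* chooses an incident edge with probability proportional to its weight at each step, and stops at $r$. The number of copies does not affect the law of its sequence of vertices.

The projection of a walk to the ternary tree is the weighted walk in which an edge between heights $i$ and $i+1$ has weight $2^i$. Given the projection, the positions within the fibers at times $1,2,\dots$ are independent and uniform.

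The numbers 2 and 3 are chosen so that $2<3<2^2$. The first inequality pushes the walk downward, so it visits exponentially many leaves before it stops. The second ensures that two projected walks collide only $O(D)$ times in expectation. The fibers are large enough for the actual walks to miss each other at all these collisions.

**Lemma 4.7.** *Let $X,X'$ be independent walks from the same bottom vertex. The probability that $X'_a=X_b\ne r$ for some $a\ge0$ and $b\ge1$ is at most $1/20$.*

*Proof.* Let $o$ be the starting leaf. For a node $y\ne r$, let $\Gamma(y)$ be the expected number of visits of a projected walk to $y$. Since $X_b$ is uniform in its fiber for $b\ge1$, a union bound shows that the probability in question is at most $\frac1h\sum_y\Gamma(y)^2$.

Treat weights as conductances. By [LP16, Chapter 2], $\Gamma(y)$ is the total weight at $y$ times the voltage at $y$, when a unit current flows from $o$ to $r$ and $r$ has voltage zero. In a tree, this voltage is the resistance between $r$ and the lowest common ancestor of $o$ and $y$.

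Let $y$ have height $i$, and let this ancestor have height $j$. If $j=D$, then $\Gamma(y)=0$. Otherwise
$$\Gamma(y)\le(2^i+3\cdot2^{i-1})\sum_{l\ge j}2^{-l}=5\cdot2^{i-j}.$$
At most $3^{j-i}$ nodes correspond to a given pair $(i,j)$. Therefore
$$\sum_y\Gamma(y)^2\le\sum_{j=0}^{D-1}\sum_{i=0}^{j}25\,(3/4)^{j-i}\le100D=h/20.\qquad∎$$

**Lemma 4.8.** *For every $e\in B$, the weighted random spanning tree satisfies $\ell^B_T(e)\ge\frac18(3/2)^D$ with probability at least $3/5$.*

*Proof.* Write $e=xv$, where $x$ is a bottom vertex. By Wilson's theorem [Wil96], the path of $T$ from $x$ to $r$ can be generated as the loop erasure of a walk $X$ from $x$. The path from $v$ to that path is then the loop erasure of an independent walk from $v$, stopped when it hits the first path.

Let the second walk continue until $r$. By symmetry, the bound of Lemma 4.7 still holds when the first step of one walk is conditioned to end at $v$. So, with probability at least $19/20$, our two walks meet only at $r$. In that case the path of $T$ between $x$ and $v$ contains the whole loop erasure of $X$. It remains to show that this loop erasure has many edges of $B$.

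*The walk returns to the bottom many times.* Let $0=\sigma_0<\dots<\sigma_{N-1}$ be the times at which $X$ is at a bottom vertex. At heights $1,\dots,D-1$, the walk moves up with probability $2/5$ and down with probability $3/5$. By the gambler's ruin formula, a walk from a bottom vertex reaches $r$ before returning to the bottom with probability $1/M$, where
$$M=\sum_{j=0}^{D-1}(3/2)^j\ge(3/2)^D.$$
With $J=\lceil M/4\rceil$, we get $\Pr[N<J]\le(J-1)/M\le1/4$.

*Most returns survive the loop erasure.* Call an index $i$ *spoiled* if $i<N$ and the walk visits one of $X_0,\dots,X_{\sigma_i}$ after time $\sigma_i$.

Suppose that $i<N$ is not spoiled. Then the edge taken from $X_{\sigma_i}$ is the only traversed edge between the earlier and the later vertices of the walk. So this edge, which is in $B$, lies on the loop erasure. Different unspoiled indices give different edges, because $X_{\sigma_i}$ is never visited again.

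We claim that each $i$ is spoiled with probability at most $1/20$. By symmetry this probability does not depend on the starting bottom vertex, so we may average over all of them. Let $\mathcal P$ be the set of trajectories that avoid $r$, start and end at bottom vertices, and make exactly $i+1$ visits to the bottom. Then
$$\sum_{x\text{ bottom}}\Pr\nolimits_x[i\text{ is spoiled}]=\sum_{\gamma\in\mathcal P}\Pr[\gamma]\cdot\Pr[\text{a walk from the last vertex of $\gamma$ hits $\gamma$ at a time}\ge1].$$
The walk is reversible, and all bottom vertices have the same total weight. So $\gamma$ and its reversal have the same probability, and we may replace "last" by "first" in the sum.

The members of $\mathcal P$ with a given first vertex are mutually exclusive initial segments of a walk from that vertex. By Lemma 4.7, they contribute at most $1/20$ in total. This proves the claim.

By Markov's inequality, the probability that at least $J/2$ of the indices $0,\dots,J-1$ are spoiled is at most $1/10$. Altogether, with probability at least $1-\frac1{20}-\frac14-\frac1{10}=\frac35$, we have $\ell_T^B(e)\ge J/2\ge M/8$. ∎

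*Proof of Lemma 4.6.* The edges of $B$ have equal weight and make up at least two thirds of $E(G)$. Lemmas 3.2 and 4.8 give $Q_{\rm ver}(G)\ge(cD-C)|E(G)|$. Since $G$ has at most $|E(G)|+1$ vertices, Lemma 2.1 gives a bound of the same form for $Q_{\rm find}(G)$. Take $D_0$ large enough. ∎

The lower bounds for the width parameters do not depend on parallel edges.

**Corollary 4.9.** *For every $D\ge D_0$, there are arbitrarily large simple moldgraphs of treewidth $O(D)$ and pathwidth $O(D^2)$ on which both tasks require $\Omega(Dm)$ queries. There are also arbitrarily large simple 2-degenerate moldgraphs on which both tasks require $\Omega(m\log n)$ queries.*

*Proof.* For the first statement, glue copies of $W_D$ at their roots. The width bounds are unchanged. The random tree restricts to the random tree of each copy, so the proof of Lemma 4.6 applies.

For the second, subdivide each edge of $W_D$ once. The result is 2-degenerate, has twice as many edges, and has $2^{O(D)}$ vertices. An algorithm for it solves the same task on $W_D$. To see this, treat one half of each edge as realized and simulate its answers, and let the other half be realized exactly when the original edge is. This preserves connectivity. Moreover, the edges with both halves in a spanning tree form a spanning tree of $W_D$. ∎

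Our algorithms also yield a statement that does not mention queries.

**Corollary 4.10.** *Let $T$ be a uniform spanning tree and $e$ an independent uniform edge of a connected multigraph. The supremum of $\mathbb E[\log(1+\ell^E_T(e))]$ is $\Theta(t)$ over treewidth at most $t$, $\Theta(\sqrt k)$ over pathwidth at most $k$, and $\Theta(\log(g+2))$ over genus at most $g$.*

*Proof.* For the upper bounds, combine Theorem 4.1 with Lemma 3.2, taking $B=E$ and $p=1/2$.

For the lower bounds, replace each edge of $W_D$ by as many parallel edges as its weight. The uniform tree of this multigraph projects to the weighted tree of $W_D$. The multigraph has $\sum_{i<D}3^{D-i}2^ih^2\le3|B|$ edges, so the expectation is $\Omega(D)$ by Lemma 4.8. Choose $D$ as in the proof of Theorem 4.1. For bounded parameters, it suffices that the expectation is always at least 1. ∎

## 5 Two-sided error oracle

With 2-sided errors, positive answers must also be confirmed. This adds one term to the complexity of finding a tree. We keep the notation $\mathcal G$ and $\lambda$ of Section 4.

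**Theorem 5.1.** *In the 2-sided error regime, the worst-case query complexity of finding a realized spanning tree over $\mathcal G$ is $\Theta(\lambda m+n\log n)$.*

The theorem is the combination of the next two lemmas. Put $\theta=p/(1-p)<1$.

### 5.1 Upper Bound

**Lemma 5.2.** *For every $G\in\mathcal G$, a realized spanning tree can be found with probability at least $2/3$ using $O(\lambda m+n\log n)$ 2-sided queries.*

We simulate an FN oracle by a standard sequential test that is cheap on non-realized edges. The details are in Appendix C.

### 5.2 Lower Bound

**Lemma 5.3.** *For some $G\in\mathcal G$, finding a realized spanning tree requires $\Omega(\lambda m+n\log n)$ expected 2-sided queries.*

*Proof.* Take an FN oracle with error probability $\theta$, and turn each "No" into "Yes" independently with probability $p$. A non-realized edge now gets a wrong answer with probability $p$, and a realized edge with probability $\theta(1-p)=p$. So all our FN lower bounds, including Theorem 3.1, hold for 2-sided errors. This gives $\Omega(\lambda m)$.

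For the other term, we use the instance of [FGP+22]: a path of $\lfloor n/2\rfloor$ pairs of parallel edges, with exactly one realized edge in each pair. It belongs to $\mathcal G$. Each pair encodes a bit, a query is a noisy reading of that bit, and the realized tree determines the parity of all the bits. Computing the parity of $N$ bits with error at most $1/3$ takes $\Omega(N\log N)$ expected noisy queries [FRPU94; GLX25, Theorem 1.1]. Take the harder of the two instances. ∎

## A Proofs from Section 2

*Proof of Lemma 2.1.* Take a finding algorithm with expected cost at most $q$ on connected inputs, and abort it if it tries to exceed $6q$ queries. If it outputs a spanning tree of $G$, query the edges of that tree in turn, each until it answers "Yes". Allow $2n/(1-p)$ queries in total for this check, and accept if it finishes.

A disconnected $H$ is never accepted. If $H$ is connected, Markov's inequality shows that the first stage yields a realized tree with probability at least $\frac23-\frac16=\frac12$. It also shows that the check then finishes with probability at least $1/2$. Four independent attempts reduce the error to $(3/4)^4<1/3$. ∎

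## B Proofs from Section 4

*Proof of Lemma 4.2.* Condition on the history before a call. Let $i^*$ be the position of the first realized edge in the list, and let $i_0=\lceil\log i^*\rceil$. Every round from $i_0$ onward ends the call with probability at least $3/4$. So the expected cost of the call is at most
$$\nu\Big(2^{i_0+1}+\sum_{j\ge1}2^{i_0+j}4^{-j}\Big)=3\nu2^{i_0}\le6\nu i^*.$$
The returned edge is realized, so its position is at least $i^*$. Hence the values $i^*$ sum to at most $R$ in every run, and the expected total cost is at most $6\nu R$. ∎

*Proof of Lemma 4.3.* While there are more than $\max\{b,1\}$ clusters, some cluster has at most $2\rho+2$ neighbors. List its edges one super-edge at a time, in nondecreasing order of size. Run SEARCH and contract the returned edge.

An edge in a super-edge of size $L$ has position at most $(2\rho+2)L$, and contracting it removes those $L$ edges. So the positions sum to at most $(2\rho+2)m$. By Lemma 4.2, this stage costs $O(\rho m)$.

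Afterwards, proceed in rounds. In each round, query every edge that still joins two clusters, and contract immediately on each "Yes". Fix a realized spanning tree on the clusters present at the start of this stage. It has at most $b$ edges, so more than $j$ rounds are needed with probability at most $bp^j$. The expected number of rounds is therefore $O(\log(b+2))$. ∎

## C Proofs from Section 5

*Proof of Lemma 5.2.* Take the finding algorithm of Theorem 4.1 for FN error probability $\theta$. Let $q=O(\lambda m)$ be the bound on its expected number of queries. Its analysis remains valid for any smaller error probability. It contracts an edge on every "Yes", so it receives at most $n-1$ such answers.

Put $K=\lceil\log_{1/\theta}(10q)\rceil=O(\log m)$. To answer a query on $e$, ask the 2-sided oracle repeatedly until the number of "Yes" answers minus the number of "No" answers reaches $-1$ or $K$. Report "Yes" in the second case. The standard bounds for a biased random walk give the following.

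- On a non-realized edge, the test has expected cost at most $1/(1-2p)$ and reports "Yes" with probability at most $\theta^K$.
- On a realized edge, it has expected cost at most $K/(1-2p)$ and reports "No" with probability at most $\theta$.

Consider the ideal run, in which every false "Yes" report is replaced by "No". This is a run with an FN oracle, so it performs at most $q$ tests in expectation. Each test on a realized edge yields "Yes" with probability at least $1-\theta$, so the expected number of these tests is at most $n/(1-\theta)$. The expected cost of the ideal run is therefore
$$O(q+nK)=O(\lambda m+n\log m)=O(\lambda m+n\log n),$$
where we used $n\log(m/n)\le m$.

The real run differs from the ideal run with probability at most $q\theta^K\le1/10$. Abort it after ten times the above cost bound. By Markov's inequality, it returns a realized spanning tree with probability at least $4/5$. ∎
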